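\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb R}
\def\T{\mathbb T}
\def\E{\mathcal E}
\def\F{\mathcal F}
\def\H{\mathcal H}
\def\J{\mathcal J}
\def\D{\mathcal D}
\def\g{\gamma}
\def\de{\delta}
\def\e{\varepsilon}
\def\la{\lambda}
\def\om{\omega}
\def\s{\sigma}
\def\pa{\partial}
\def\dhex{{\rm d}_{\rm hex}}
\def\ex{{\rm ex}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{theoremletter}{Theorem}
\renewcommand{\thetheoremletter}{\Alph{theoremletter}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Honeycomb structure at every point and scale]{On the honeycomb structure of planar clusters at every point and every scale}
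\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Caroccia, DeMason and Maggi proved, under structural assumptions, that a unit-area planar $N$-cluster of low energy has ${\rm O}(\sqrt N)$ defects in total. We localize their theorem. In any disk of radius $R$ the defects are controlled by $R+\de$, where $\de$ is the amount by which the perimeter exceeds its minimum. For isoperimetric clusters no structural assumption is needed: every disk of radius $1\le R\le\sqrt N$ centered in the cluster meets at least $c\,R^2$ chambers, and all but $C\,R$ of them are nearly regular hexagons. We also pass from averages to single chambers. A chamber at distance $\rho$ from the exterior and from the non-hexagonal chambers is a regular hexagon up to an error ${\rm O}(\rho^{-1/2})$. All constants are independent of $N$.
\end{abstract}

\maketitle
\tableofcontents

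\section{Introduction}

\subsection{Overview}
Least-perimeter clusters of many unit areas are expected to look locally like the hexagonal honeycomb. This is conjecture (HC) in the paper \cite{CDM} of Caroccia, DeMason and Maggi. Their main theorem bounds the {\it total} deviation from the honeycomb by ${\rm O}(\sqrt N)$, for clusters without tiny cells. Such a bound carries no information on a prescribed disk of radius $N^{1/4}$, which could be filled with defects, nor on any prescribed chamber. Here we prove estimates that hold in every disk, down to the size of one chamber and up to the boundary of the cluster (Theorem \ref{thm main}). We then show that they apply to all unit-area minimizers, and develop an interior regularity theory for these (Theorems \ref{thm iso} and \ref{thm point}).

\subsection{Isoperimetric clusters and the almost-honeycomb theorem}
We set $\la=(12)^{1/4}$, so that a unit-area regular hexagon has perimeter $2\la$, side $\ell_0=\la/3$ and apothem $1/\la$. The letters $c$ and $C$ denote positive universal constants.

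An {\bf $N$-cluster} $\E$ is a family of disjoint sets $\E(1),\dots,\E(N)\subset\R^2$ of finite area and finite perimeter, its {\bf chambers}. Empty chambers are allowed in intermediate constructions. We write $E=\bigcup_{h\ge1}\E(h)$ and $\E(0)=\R^2\setminus E$, and set
\[
P(\E;U)=\frac12\sum_{h=0}^NP(\E(h);U)\,,\qquad P(\E)=P(\E;\R^2)\,.
\]
Let $\Psi(a)$ be the least perimeter of a cluster with areas $a=(a_1,\dots,a_N)$, and let $\psi(N)=\Psi(1,\dots,1)$. Clusters attaining $\Psi(a)$ are {\bf isoperimetric}. Finally, $\dhex(G)$ is the infimum of $|G\Delta H|$ over the regular hexagons $H$ with $|H|=|G|$.

We call $\E$ {\bf regular} if its boundary $\pa\E$ is a finite union of simple Lipschitz arcs ({\bf edges}) which meet only at their endpoints, three at a time, and each of which separates two different sets among $\E(0),\dots,\E(N)$. A component of $\pa\E$ may also be a Lipschitz Jordan curve, and then it counts as two edges. The components of $\R^2\setminus\pa\E$ are the {\bf cells}. Each cell is bounded by disjoint Jordan curves. For a bounded cell $F$ we let $\g_F$ be the outer curve, $k(F)$ its number of edges, and $A(F)\ge|F|$ the area it encloses. A regular cluster is {\bf reduced} if all its bounded cells satisfy
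\begin{equation}\label{reduced}
A(F)\ge\frac1{100}\qquad\mbox{whenever $k(F)\le6$}\,.
\end{equation}
A chamber is {\bf hexagonal} if it is a Jordan domain with six edges.

We use the following classical facts; see \cite{Alm,Mor}, \cite[Chapters 29--30]{Mag} and \cite{PT}. Isoperimetric clusters exist for all areas. They are bounded and regular, their boundary is connected, and their edges are circular arcs or segments meeting at $120$ degrees. There are {\bf pressures} $p_0=0,p_1,\dots,p_N$ such that an edge between $\E(h)$ and $\E(k)$ has curvature $p_h-p_k$, counted as positive when $\E(h)$ is convex along it.

Hales \cite{Hal} proved that $\psi(N)>\la N$, while $\psi(N)\le\la N+C\sqrt N$ by an explicit construction \cite{HM}. The clusters studied in \cite{CDM} are reduced, have unit areas and connected boundary, and satisfy
\begin{equation}\label{low}
P(\E)\le\la\,N+M\sqrt N\,.
\end{equation}
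For these, \cite[Theorem 1.2]{CDM} bounds each of the following by $C\,M\sqrt N$: the number of non-hexagonal chambers; the sum of $\dhex^2$ over the hexagonal ones; the number and the total length of the outer edges; and $|k-6|$ times the number of chambers having a $k$-sided cell. Whether isoperimetric clusters are reduced is left open there.

\subsection{Local estimates and main results}
We measure the energy of a unit-area $N$-cluster by its {\bf deficit}
\[
\de(\E)=P(\E)-\psi(N)\,.
\]

\begin{theorem}[Local honeycomb structure]\label{thm main}
There is a universal constant $C_0$ with the following property. Let $\E$ be any unit-area $N$-cluster, let $B$ be an open disk of radius $R\in[1,\infty]$, and set
\[
X=\min\{R,\sqrt N\}+\de(\E)\,.
\]
Then
\begin{gather}
\label{main shape}
\sum_{h=1}^N|\E(h)\cap B|\,\dhex(\E(h))^2+P(\E(0);B)\le C_0\,X\,,
\\
\label{main equi}
-2\pi R\le P(\E;B)-\la\,|E\cap B|\le4\pi R+\de(\E)\,.
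\end{gather}
If $\E$ is reduced, then moreover
\begin{align}
\label{main hex}
\#\{h\ge1:\ \E(h)\subset B\,,\ \mbox{$\E(h)$ is not hexagonal}\}&\le C_0\,X\,,
\\
\label{main k}
\#\{\mbox{edges of $\E(0)$ contained in $B$}\}+\sum_{F\subset B}|k(F)-6|&\le C_0\,X\,,
\end{align}
where the sum runs over bounded cells.
\end{theorem}

\begin{remark}[Comparison with \cite{CDM}]
Under \eqref{low} we have $X\le C\,M\sqrt N$, because $M\ge c$ by Lemma \ref{lemma global} below and the isoperimetric inequality. The case $B=\R^2$ thus returns all the estimates listed after \eqref{low}, and \eqref{main shape} requires no structure at all. In \cite[(1.15)]{CDM} the {\it area} of the bounded cells of $\E(0)$ is also stated to be ${\rm O}(M\sqrt N)$. This fails for an annular piece of honeycomb with both radii of order $\sqrt N$, so we estimate the perimeter of these cells instead.
\end{remark}

\begin{remark}[Sharpness]
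Both terms of $X$ are needed in \eqref{main shape}. If $\E$ is isoperimetric, $R\le\sqrt N/2$, and $B$ is centered on the outer boundary, then $P(\E(0);B)\ge R$. If $\E$ consists of an isoperimetric $(N-n^2)$-cluster and an $n\times n$ block of unit squares, then $\de(\E)\le C\,n^2$, since $\psi$ is increasing by \eqref{drop} below. The left-hand side of \eqref{main shape} is at least $c\,n^2$ for a disk of radius $n$.
\end{remark}

Now let $\E$ be a unit-area isoperimetric cluster. Call a chamber {\bf defective} if it is not hexagonal or if it shares an edge with $\E(0)$. Denoting by $L_e$ and $\kappa_e$ the length and the curvature of an edge $e$, we set $d_h=1$ if $\E(h)$ is defective, and otherwise
\[
d_h=\min\Big\{1,\sum_{e\subset\pa\E(h)}\big(|L_e-\ell_0|+|\kappa_e|\big)\Big\}\,.
\]
Since all angles equal $120$ degrees, $d_h$ controls the $C^2$-distance, edge by edge, from a regular hexagon. We let $I(x,R)$ be the set of those $h\ge1$ such that $\E(h)$ meets $B_R(x)$.

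\begin{theorem}[Uniform structure of isoperimetric clusters]\label{thm iso}
Let $\E$ be a unit-area isoperimetric $N$-cluster, $N\ge2$.
\begin{enumerate}
\item[(i)] $\E$ is reduced. Each chamber is a Jordan domain with perimeter at most $C$, with at most $C$ edges, and with $|p_h|\le2\sqrt\pi$.
\item[(ii)] If $x\in\overline E$ and $0<R\le\sqrt N$, then $|E\cap B_R(x)|\ge c\,R^2$. Moreover, ${\rm diam}\,E\le C\sqrt N$.
\item[(iii)] For every $x\in\R^2$ and $R\ge1$,
\begin{equation}\label{iso local}
\sum_{h\in I(x,R)}\Big\{d_h^2+\Big(p_h-\frac\la2\Big)^2\Big\}\le C\,R\,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}[Pointwise estimates]\label{thm point}
Let $\E$ be as in Theorem \ref{thm iso}. If $\E(h)$ has distance at least $\rho\ge1$ from every defective chamber, then each of its edges satisfies
\[
|L_e-\ell_0|+\Big|p_h-\frac\la2\Big|\le\frac{C}{\sqrt\rho}\,,\qquad|\kappa_e|\le\frac C\rho\,.
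\]
\end{theorem}

Together, these results give a form of (HC) that is uniform in the location and in $N$.

\begin{corollary}\label{cor}
Let $\E$ be as in Theorem \ref{thm iso}, $x\in\overline E$, and $1\le\rho\le R\le\sqrt N$. All but a fraction $C\rho^2/R$ of the indexes $h\in I(x,R)$ have the following property. For $1\le r\le c\sqrt\rho$, the chambers in the first $r$ layers around $\E(h)$ lie within Hausdorff distance $C\,r/\sqrt\rho$ of the corresponding hexagons of a single unit-area honeycomb.
\end{corollary}

We do not prove that the interior of a minimizer is free of defects, and we do not claim that the rates in Theorem \ref{thm point} are optimal.

\subsection{A relaxed isoperimetric principle and strategy of proof}
Estimates like \eqref{main equi} go back to Alberti, Choksi and Otto \cite{ACO}, who treated a nonlocal isoperimetric problem. The closest earlier result for clusters is in Caroccia's thesis \cite[Chapter 2]{Car}. It gives equidistribution of perimeter for minimizers in a container, under an additional assumption. The stability theorem of \cite{CM} concerns a fixed torus, with constants depending on it.

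The natural approach is to cut $\E$ along a circle and to replace the inner part with a honeycomb. The cut produces fragments of chambers, and one must restore unit areas at a controlled cost. The next theorem shows that the cost is zero.

\begin{theorem}[Relaxed isoperimetric principle]\label{thm relax}
Let $N\le n$ be positive integers, and let $a\in[0,1]^n$ satisfy $\sum_ha_h=N$. Then $\Psi(a)\ge\psi(N)$, with strict inequality unless $a\in\{0,1\}^n$.
\end{theorem}

To prove it we use the stress function of a minimizer to shrink its cells and move them apart. We then rebuild a cluster with new areas by optimal transport. The first step is a version of Maxwell's reciprocal figures; for their use in planar foams see Moukarzel \cite{Mou}, and see also Eppstein \cite{Epp}. The second step borrows from the transport proof of the isoperimetric inequality, due to Gromov, in the form given in \cite{FMP}.

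After localizing the energy, we convert it into geometry by means of the quantitative form of Hales' inequality from \cite{CDM}. Let $\g$ be an oriented Lipschitz Jordan curve of length $L(\g)$, divided into $k\ge2$ edges. Let $x_i$ be the oriented area enclosed by the $i$-th edge followed by its reversed chord, and set
\[
\s(\g)=\sum_{i=1}^k\max\Big\{-\frac12,\min\Big\{\frac12,x_i\Big\}\Big\}\,.
\]

\begin{theoremletter}[{\cite[Theorems 1.7 and 5.1]{CDM}}]\label{thm A}
There are $\alpha_1,\alpha_2,\alpha_3>0$ with the following property. Let $\g$ be positively oriented and bound a domain $G$, with $|G|\ge1/100$ if $k\le6$. Then
\[
S(\g):=L(\g)+\la\,\s(\g)+\alpha_1\,(k-6)-2\la\min\{1,|G|\}\ge\alpha_2\,|k-6|\,.
\]
If $k=6$ and $|G|\le1$, then $S(\g)\ge\alpha_3\,\big(\dhex(G)^2+1-|G|\big)$.
\end{theoremletter}

The pressure estimate in \eqref{iso local} comes from applying the Beurling transform to a corrected gradient of the stress function. Theorem \ref{thm point} starts from the fact, familiar in foam physics \cite{GJJF}, that the pressure is discrete harmonic away from the defects. We couple it with an elliptic system for the edge lengths, for which we prove a Liouville theorem.

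\subsection{Organization of the paper}
Section \ref{sec main} derives Theorem \ref{thm main} from Theorem \ref{thm relax}. Section \ref{sec stress} introduces the stress function, and Section \ref{sec relax} proves Theorem \ref{thm relax}. Section \ref{sec iso} contains the proof of Theorem \ref{thm iso}, and Section \ref{sec point} those of Theorem \ref{thm point} and Corollary \ref{cor}.

\section{From the relaxed principle to the main theorem}\label{sec main}

We need global estimates for clusters containing fragments of chambers. They are expressed through Hales' functional
\[
\ex(\F)=P(\F)-\la\sum_{h\ge1}\min\{1,|\F(h)|\}\,.
\]
The first lemma follows the summation argument of \cite{Hal,CDM}. The second is a quantitative version of the removal of small cells in \cite[Remark 2.7]{Hal}.

\begin{lemma}\label{lemma sum}
Let $\F$ be regular. Suppose that \eqref{reduced} fails for at most $n$ cells, none of them in $\F(0)$. Then
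\[
c\,\Big({\sum}'S(\g_F)+P(\F(0))+\#\{\mbox{edges of $\F(0)$}\}+\#\{\mbox{components of $\pa\F$}\}\Big)\le\ex(\F)+C\,n\,,
\]
where $\sum'$ runs over the cells $F\not\subset\F(0)$ that satisfy \eqref{reduced}.
\end{lemma}

\begin{proof}
By Dido's inequality, an edge with secant area $x$ has length at least $\sqrt{2\pi|x|}\ge2\sqrt\pi\min\{|x|,1/2\}$. Hence every curve, with either orientation, satisfies
\begin{equation}\label{dido}
L(\g)+\la\,\s(\g)\ge\frac25\,L(\g)\,.
\end{equation}
Orient each $\g_F$ positively. Let $\g_j$ be the outer curve of the $j$-th component of $\pa\F$, oriented negatively, and let $k_j$ be its number of edges. The curves $\g_F$ and $\g_j$ together run through each edge once in each direction. So their lengths add up to $2P(\F)$, and their values of $\s$ add up to zero.

By Euler's formula, the sum of $6-k(F)$ over the curves $\g_F$ in the $j$-th component is $6+k_j$, or $2+k_j$ if that component is a Jordan curve. Setting $V(F)=L(\g_F)+\la\,\s(\g_F)+\alpha_1(k(F)-6)$, we obtain
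\[
2P(\F)\ge\sum_FV(F)+\sum_j\Big(\frac25\,L(\g_j)+\alpha_1k_j\Big)\,.
\]
Every cell has $V(F)\ge-4\alpha_1$, and $t\mapsto\min\{1,t\}$ is increasing and subadditive. Therefore
\[
2\,\ex(\F)+C\,n\ge{\sum}'S(\g_F)+\sum_{F\subset\F(0)}V(F)+\sum_j\Big(\frac25\,L(\g_j)+\alpha_1k_j\Big)\,.
\]
For a bounded cell $F\subset\F(0)$, Theorem \ref{thm A} and \eqref{reduced} give $V(F)\ge c\,(1+|k(F)-6|)$. By \eqref{dido} it follows that $L(\g_F)+k(F)\le C\,V(F)$. Every edge of $\F(0)$ lies on one of these curves or on some $\g_j$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lemma global}
Let $D(G)$ be the infimum of $|G\Delta H|$ over unit-area regular hexagons $H$. If $\F$ is any cluster whose chambers have area at most one, then
\[
P(\F(0))+\sum_{h\ge1}|\F(h)|\,D(\F(h))^2\le C\,\ex(\F)\,.
\]
\end{lemma}

\begin{proof}
{\it Step one}: We replace $\F$ with a reduced cluster. Every cluster is an $L^1$-limit of bounded polygonal clusters with converging perimeters (truncate with a large disk and apply \cite{BCG}). Giving to the exterior a tiny disk around each vertex of degree at least four, we can take the approximating clusters to be regular. Let $\F_*$ be one of them. Below, ${\rm o}(1)$ refers to this approximation.

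Suppose that a cell $F$ violates \eqref{reduced}. Give the whole region enclosed by $\g_F$ to the chamber, possibly the exterior one, lying across the longest edge of $\g_F$. Erase the edges that no longer separate different chambers, and merge edges at vertexes of degree two. The new cluster is regular and has fewer cells. If $g$ is the decrease in perimeter, then $g$ is at least $L(\g_F)/6$ plus the length of the edges inside $\g_F$. Thus the edges involved have total length at most $6g$, and the area involved is
\[
A(F)\le\frac{\sqrt{A(F)}}{10}\le\frac{L(\g_F)}{20\sqrt\pi}\le\frac g5\,.
\]
After finitely many steps we reach a reduced cluster $\F'$. With $G=P(\F_*)-P(\F')$, we have
\[
\ex(\F')+\frac G2\le\ex(\F_*)\,,\qquad P(\F_*(0))\le P(\F'(0))+6\,G\,,\qquad\sum_{h\ge1}|\F_*(h)\Delta\F'(h)|\le G\,.
\]
By Lemma \ref{lemma sum}, $\ex(\F')\ge0$ and $P(\F_*(0))\le C\,\ex(\F_*)$. Lower semicontinuity gives the bound on $P(\F(0))$.

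\medskip

\noindent{\it Step two}: Let $\theta_h$ be the sum of $|\F(h)\Delta\F'(h)|$, of the numbers $S(\g_F)$ over the cells of $\F'(h)$, and of the number of these cells that have holes. Each hole is bounded by the outer curve of a component of $\pa\F'$. Hence $\sum_h\theta_h\le C\,\ex(\F)+{\rm o}(1)$, and it suffices to show that
\[
|\F(h)|\,D(\F(h))^2\le C\,\theta_h\,.
\]
This is clear if $\theta_h\ge c$ or if $\F'(h)$ is empty. Otherwise let $F$ be a cell of $\F'(h)$. Since $\theta_h$ is small, $F$ is a Jordan domain with six edges, and $|F|\le1+\theta_h$. If $|F|\le1$ we apply Theorem \ref{thm A} to $F$. If $|F|>1$ we apply it to $|F|^{-1/2}F$; this rescaling decreases $L$ and changes $\s$ by at most $3\theta_h$. In both cases
\[
\dhex(F)^2+\big|1-|F|\big|\le C\,\theta_h\,.
\]
Since $|F\setminus\F(h)|\le\theta_h$ and $|\F(h)|\le1$, we also have $|F\Delta\F(h)|\le C\theta_h$. Thus $D(\F(h))^2\le C\theta_h$.
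\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
{\it Step one}: We localize the energy. The edges of the unit-area honeycomb have length $\la$ per unit area. Averaging over translations, we can therefore divide a disk of area $m$ into chambers of area at most one, with total perimeter at most $\la m+2\sqrt{\pi m}$.

Let $B_r$ be concentric with $B$. Let $\E_r$ and $\E^r$ be the clusters with chambers $\E(h)\cap B_r$ and $\E(h)\setminus B_r$. Set $m(r)=|E\cap B_r|$ and $\ell(r)=\H^1(E\cap\pa B_r)$. For a.e.\ $r$,
\[
P(\E_r)=P(\E;B_r)+\ell(r)\,,\qquad P(\E_r)+P(\E^r)=P(\E)+2\,\ell(r)\,.
\]
Since isoperimetric clusters are bounded, $\Psi(a,a')\le\Psi(a)+\Psi(a')$. The chambers of $\E^r$, together with those of the divided disk of area $m(r)$, have areas at most one that add up to $N$. By Theorem \ref{thm relax},
\[
\psi(N)\le P(\E^r)+\la\,m(r)+2\sqrt{\pi\,m(r)}\,.
\]
Combining this with Lemma \ref{lemma global}, we find
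\begin{equation}\label{key}
0\le\ex(\E_r)\le\de(\E)+2\,\ell(r)+2\sqrt{\pi\,m(r)}\,.
\end{equation}
In the same way $\psi(N)\le\la N+2\sqrt{\pi N}$, that is,
\begin{equation}\label{key global}
\ex(\E)\le\de(\E)+2\sqrt{\pi N}\,.
\end{equation}

\medskip

\noindent{\it Step two}: Both $\ell(r)$ and $2\sqrt{\pi m(r)}$ are at most $2\pi r$. Letting $r\uparrow R$ in \eqref{key} we get \eqref{main equi}. Next, $|\E(h)\setminus B_r|=1-|\E_r(h)|\le D(\E_r(h))$, so that $\dhex(\E(h))\le2D(\E_r(h))$. If $R\le\sqrt N$, then \eqref{main shape} follows from Lemma \ref{lemma global} and \eqref{key} as $r\uparrow R$. If $R>\sqrt N$, we apply Lemma \ref{lemma global} to $\E$ and use \eqref{key global}.

\medskip

\noindent{\it Step three}: Let $\E$ be reduced. If $R>\sqrt N$, set $\F=\E$ and $n=0$. Otherwise, \eqref{main equi} gives $P(\E;B_{R+1}\setminus B_R)\le C\,X$. By the coarea formula there is $r\in(R,R+1)$ such that \eqref{key} holds, and $\pa B_r$ avoids the vertexes and meets $\pa\E$ transversally in $n\le C\,X$ points. Then $\F=\E_r$ is regular. A cell of $\F$ that violates \eqref{reduced} lies outside $\F(0)$ and borders one of the $n$ arcs of $\pa B_r$ between these points. Moreover, the cells and the edges of $\E$ contained in $B$ are also cells and edges of $\F$.

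In both cases the left-hand side in Lemma \ref{lemma sum} is at most $C\,X$. This gives \eqref{main k}, since $S(\g_F)\ge\alpha_2|k(F)-6|$, and since $|k(F)-6|\le2k(F)$ for the cells of $\F(0)$. Finally, a non-hexagonal chamber has a cell with a hole, or a cell with $k(F)\ne6$, or a six-sided Jordan cell of area at most $1/2$. In the last two cases $S(\g_F)\ge c$ by Theorem \ref{thm A}. This proves \eqref{main hex}.
\end{proof}

\section{The stress function}\label{sec stress}

In this section $\F$ is an isoperimetric cluster with arbitrary areas $a_h>0$. We write $p_F$ for the pressure in a cell $F$, and set $q=\max_{h\ge1}p_h$.

Consider an edge between cells $F$ and $F'$, with unit normal $\nu$ pointing into $F'$. There is a unique polynomial with Hessian $(p_F-p_{F'})\,{\rm Id}$ that vanishes on the edge and has gradient $\nu$ along it. The three polynomials met in going around a vertex add up to zero: their values vanish at the vertex, their gradients there are unit vectors at $120$ degrees, and their Hessians cancel.

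Since the plane is simply connected, we can add up these polynomials along paths starting in the unbounded cell. We obtain a continuous function $\Phi$, the {\bf stress function}. It vanishes on the unbounded cell, agrees on each cell $F$ with a polynomial $\Phi_F$ of Hessian $-p_F\,{\rm Id}$, and satisfies $\nabla\Phi_{F'}-\nabla\Phi_F=\nu$ on each edge. Thus
\[
D^2\Phi=\nu\otimes\nu\,\H^1|_{\pa\F}-\sum_{h\ge1}p_h\,1_{\F(h)}\,{\rm Id}\,dx\,.
\]
Integrating the trace, we get
\begin{equation}\label{virial}
P(\F)=2\sum_{h\ge1}p_h\,a_h\,.
\end{equation}
In particular $q>0$, and $\Phi+q|x|^2/2$ is convex.

For $0<\e\le1/q$, the map $T_F(x)=x+\e\nabla\Phi_F(x)$ is affine, with linear part $(1-\e p_F)\,{\rm Id}$. We call $K_F=T_F(\overline F)$ the {\bf core} of $F$.

\begin{lemma}\label{lemma cores}
The cores of distinct cells are at distance at least $\e$ from each other.
\end{lemma}

\begin{proof}
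By continuity we may assume $\e<1/q$. Then $\varphi=|x|^2/2+\e\Phi$ is strictly convex, and each core is a translated and dilated copy of its cell. The subdifferential $\pa\varphi(x)$ contains $T_F(x)$ whenever $x\in\overline F$. At an interior point of an edge of $F$, it therefore contains the segment of length $\e$ that leaves $T_F(x)$ along the outer normal of $F$. At a vertex, it contains the equilateral triangle of side $\e$ spanned at $T_F(x)$ by the two outer normals.

Suppose that $T_F(x)$ is a point of $K_F$ nearest to some $y$, and that $|y-T_F(x)|\le\e/2$. Then $y-T_F(x)$ lies in the outer normal cone of $\overline F$ at $x$, and by the above $y\in\pa\varphi(x)$.

If ${\rm dist}(K_F,K_{F'})<\e$, apply this to the midpoint $y$ of a closest pair $T_F(x)$, $T_{F'}(x')$. We get $y\in\pa\varphi(x)\cap\pa\varphi(x')$, so $x=x'$ by strict convexity. But then $x$ lies on an edge between $F$ and $F'$, and $|T_F(x)-T_{F'}(x)|=\e$, a contradiction.
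\end{proof}

From now on we take $\e=1/q$, and let $K_h$ be the union of the cores of the cells of $\F(h)$. The unbounded cell is not moved, and the other cells of $\F(0)$ are only translated. Hence
\begin{equation}\label{core areas}
|\R^2\setminus K_0|=\sum_{h\ge1}a_h\,,\qquad|K_h|=\Big(1-\frac{p_h}q\Big)^2a_h\quad\mbox{for $h\ge1$}\,.
\end{equation}

\section{Proof of the relaxed isoperimetric principle}\label{sec relax}

The next lemma reverses the passage from clusters to separated sets.

\begin{lemma}\label{lemma transport}
Let $K_0,\dots,K_n\subset\R^2$ be non-empty closed sets at mutual distance at least $\e>0$, with $\R^2\setminus K_0$ bounded. Then, for every $b\in[0,\infty)^n$,
\[
\e\,\Psi(b)\le\J(K,b):=|\R^2\setminus K_0|+\sum_{h=1}^n\Big(b_h-2\sqrt{b_h\,|K_h|}\Big)\,.
\]
\end{lemma}

\begin{proof}
We may discard the indexes with $b_h=0$. We may also assume that $|K_h|>0$: replace $K_1,\dots,K_n$ with their closed $\eta$-neighborhoods and $\e$ with $\e-2\eta$, and let $\eta\to0$ at the end.

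Choose $s$ such that $\R^2\setminus K_0\subset B_{s-\e}$. Let $f=1$ on $K_0\cap B_s$, $f=b_h/|K_h|$ on $K_h$ for $h\ge1$, and $f=0$ elsewhere. Define $r$ by
\[
\pi r^2=\int f=\pi s^2-|\R^2\setminus K_0|+\sum_hb_h\,.
\]
By Brenier's theorem \cite{Bre} there is a convex Lipschitz function on $\R^2$ whose gradient $T$ pushes $1_{B_r}dx$ forward to $f\,dx$. Then $T\in BV(B_r)$, and $DT$ is a measure with values in the non-negative symmetric matrices. By \cite[Theorem 4.4]{McC}, its absolutely continuous part $\nabla T$ satisfies $f(T)\det\nabla T=1$ a.e.\ in $B_r$.

Set $G_h=B_r\cap T^{-1}(K_h)$ for $h\ge0$, so that $|G_h|=b_h$ for $h\ge1$. Since the sets $K_h$ are separated, $1_{G_h}$ is a Lipschitz function of $T$. Thus $\mathcal G=\{G_h\}_{h=1}^n$ is a cluster.

At $\H^1$-a.e.\ point of $B_r$, the map $T$ either has an approximate limit or has an approximate jump \cite[Theorem 3.78]{AFP}. On an interface between $G_h$ and $G_k$ only the second case can occur, with one trace in $K_h$ and the other in $K_k$. The jump part $(T^+-T^-)\otimes\nu$ of $DT$ is symmetric and non-negative, so its trace is $|T^+-T^-|\ge\e$ there. Using also ${\rm tr}\,\nabla T\ge2\sqrt{\det\nabla T}$, we find
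\[
{\rm div}\,T(B_r)\ge\e\,P(\mathcal G;B_r)+2\Big(\pi r^2-\sum_hb_h\Big)+2\sum_h\sqrt{b_h\,|K_h|}\,.
\]
The trace of $T$ on $\pa B_r$ has modulus at most $s$. It has modulus at most $s-\e$ on the reduced boundaries of $G_1,\dots,G_n$. By the divergence theorem,
\[
{\rm div}\,T(B_r)\le2\pi rs-\e\,P(\mathcal G;\pa B_r)\le\pi r^2+\pi s^2-\e\,P(\mathcal G;\pa B_r)\,.
\]
The two estimates and the definition of $r$ give $\e P(\mathcal G)\le\J(K,b)$.
\end{proof}

Let $K$ be the family of cores of an isoperimetric cluster with areas $a$. By \eqref{virial} and \eqref{core areas},
\begin{equation}\label{equality}
q\,\J(K,a)=\Psi(a)\,,
\end{equation}
so that equality holds in Lemma \ref{lemma transport}. For general $b$ the lemma becomes
\begin{equation}\label{semiconcave}
\Psi(b)\le\Psi(a)+\sum_hp_h\,(b_h-a_h)+\sum_h(q-p_h)\big(\sqrt{b_h}-\sqrt{a_h}\big)^2\,.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm relax}]
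{\it Step one}: We show that $\Psi$ is lower semicontinuous. Let $a^j\to a$, and take minimizers for $a^j$. Delete the chambers with $a_h=0$. Rescale by factors tending to one, so that the remaining areas do not exceed the $a_h$. Then supply the missing areas by small distant disks. This gives $\Psi(a)\le\liminf_j\Psi(a^j)$.

Hence $\Psi$ has a minimum on $\mathcal A=\{a\in[0,1]^n:\sum a_h=N\}$. It suffices to prove that every minimum point $a$ lies in $\{0,1\}^n$. We discard the zero entries of $a$, take a corresponding isoperimetric cluster $\F$, and assume by contradiction that some $a_h<1$.

\medskip

\noindent{\it Step two}: Let $J=\{h\ge1:p_h=q\}$. If $h\ge1$ and $h\notin J$, then $a_h=1$. Otherwise, by \eqref{semiconcave}, moving a little area from an index in $J$ to $h$ would decrease $\Psi$ within $\mathcal A$. Therefore $\sum_{h\in J}a_h$ is an integer strictly smaller than $\#J$.

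Choose $i\in J$ such that $\F(i)$ shares an edge with some $\F(k)$, $k\notin J$, where $k=0$ is allowed. We can pick $b\in\mathcal A$ with entries in $\{0,1\}$ such that $b=a$ outside $J$ and $b_i=0$. Since $|K_h|=0$ for $h\in J$, we have $\J(K,b)=\J(K,a)$. Moreover, $K_i$ can be dropped from the family without changing $\J(K,b)$.

\medskip

\noindent{\it Step three}: We use the space left by $K_i$. Let $x$ be an interior point of an edge between cells $F\subset\F(i)$ and $F'\subset\F(k)$, and set $z=T_{F'}(x)$. Since $p_k<q$, the core $K_{F'}$ is a non-degenerate copy of $\overline{F'}$, with smooth boundary near $z$.

Suppose that a point $y$ of another core has $|y-z|=\e$. By Lemma \ref{lemma cores}, $z$ is a point of $K_{F'}$ nearest to $y$. So $y-z$ is $\e$ times the outer normal, that is, $y=T_F(x)\in K_i$. It follows that ${\rm dist}(z,K_h)>\e$ for all $h\ne i,k$.

After dropping $K_i$, we can thus add a small closed disk centered at $z$ to $K_k$ and keep the separation $\e$. This strictly decreases $\J(\cdot,b)$, because either $k=0$ or $b_k=1$. By Lemma \ref{lemma transport} and \eqref{equality} we get $\Psi(b)<\Psi(a)$, a contradiction.
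\end{proof}

\section{Isoperimetric clusters, part one: uniform estimates}\label{sec iso}

\begin{proof}[Proof of Theorem \ref{thm iso}]
{\it Step one}: We bound the pressures of any isoperimetric $N$-cluster with areas $a_h\ge1$. Let $a'$ be obtained from $a$ by deleting the $h$-th entry. Apply Lemma \ref{lemma transport} to $a'$, with $K_0\cup K_h$ in place of $K_0$. The value of $\J$ drops by $(\sqrt{a_h}-\sqrt{|K_h|})^2=p_h^2a_h/q^2$. Hence
\begin{equation}\label{drop}
\frac{p_h^2\,a_h}q\le\Psi(a)-\Psi(a')\le2\sqrt{\pi a_h}\,.
\end{equation}
Thus $p_h^2\le2\sqrt\pi\,q$. This gives first $q\le2\sqrt\pi$, and then $|p_h|\le2\sqrt\pi$ for all $h$. By \eqref{semiconcave} we deduce that
\begin{equation}\label{lipschitz}
\psi(N)\le\Psi(a)+6\sqrt\pi\,\sum_h(a_h-1)\,,\qquad\forall a\in[1,\infty)^N\,.
\end{equation}

\medskip

\noindent{\it Step two}: We prove (i). The cells of $\E(1),\dots,\E(N)$ form a cluster of perimeter $\psi(N)$. By Theorem \ref{thm relax} they all have unit area. So the chambers are connected, and since $\pa\E$ is connected, they are Jordan domains.

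Let $F$ be a bounded cell of $\E(0)$. Remove $K_F$ from $K_0$, and use it in place of the core of a chamber of pressure $q$. This changes $\J$ by $|F|-2\sqrt{|F|}$. By Lemma \ref{lemma transport} and \eqref{equality} the change is non-negative, so $|F|\ge4$. Hence $\E$ is reduced.

Fix a chamber $\E(h)$, with perimeter $L\ge2\sqrt\pi$ and $k$ edges. The Gauss--Bonnet formula reads
\begin{equation}\label{GB}
\sum_{e\subset\pa\E(h)}\kappa_e\,L_e=(6-k)\,\frac\pi3\,.
\end{equation}
Since $|\kappa_e|\le4\sqrt\pi$, we get $k\le C\,L$. It remains to bound $L$.

By averaging, we choose a grid of unit squares $Q$ whose lines meet $\E(h)$ in length at most $2$, and $\pa\E$ in length zero. For the edges $e$ of $\E(h)$, set $\ell_{Q,e}=\H^1(Q\cap e)$ and $\ell_Q=\max_e\ell_{Q,e}$. Give each piece $Q\cap\E(h)$ to the chamber lying across an edge that attains $\ell_Q$, and replace $\E(h)$ with a distant unit disk. The new cluster has perimeter at most $\psi(N)+2+2\sqrt\pi-\sum_Q\ell_Q$. Its areas are at least one, and their sum is at most $N+1$. By \eqref{lipschitz}, $\sum_Q\ell_Q\le C$.

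At most $C(k+L)\le C\,L$ of the numbers $\ell_{Q,e}$ are non-zero, and $\sum_e\ell_{Q,e}\le C$ by \eqref{main equi}. By the Cauchy--Schwarz inequality,
\[
L^2\le C\,L\sum_{Q,e}\ell_{Q,e}^2\le C\,L\sum_Q\ell_Q\le C\,L\,.
\]
This proves (i). In particular, chambers have diameter at most $C$, and a unit disk meets at most $C$ chambers and $C$ edges.

\medskip

\noindent{\it Step three}: We prove (ii). Write $|E\cap B_R(x)|=\eta R^2$, and assume $\eta\le1$. There is $r\in(R/2,R)$ satisfying \eqref{key} with $\ell(r)\le2\eta R$. By Lemma \ref{lemma global},
\[
P(\E(0);B_{R/2}(x))\le C\,\ex(\E_r)\le C\sqrt\eta\,R\,.
\]
The set $\overline E$ is connected and has area $N>\pi R^2/4$. It therefore meets every circle $\pa B_t(x)$ with $t<R/2$. The radii for which the circle is contained in $\overline E$ form a set of measure at most $\sqrt{\eta/\pi}\,R$. All the other circles meet $\pa\E(0)$. Hence
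\[
P(\E(0);B_{R/2}(x))\ge\Big(\frac12-\sqrt\eta\Big)R\,,
\]
and so $\eta\ge c$. Consequently, there are at most $C$ disjoint disks of radius $\sqrt N$ centered in the connected set $\overline E$. This bounds its diameter.

\medskip

\noindent{\it Step four}: We claim that $d_h\le C\,\dhex(\E(h))$ for non-defective chambers. Otherwise there is a sequence of such chambers $G_j$, with corresponding values $d^j>0$, such that after rigid motions $|G_j\Delta H|={\rm o}(d^j)$ for a fixed unit-area regular hexagon $H$. In particular $|G_j\Delta H|\to0$.

By (i), along a subsequence the six edges converge smoothly to circular arcs, segments or points, whose union contains $\pa H$. Each limit overlaps at most one side of $H$ in positive length. So each limit is a segment containing exactly one side. Consecutive limits share an endpoint, where they form an angle of $120$ degrees. Hence they are the sides of $H$.

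Over the middle third of a side, $\pa G_j$ is thus the graph of a function $f$, small in $C^2$, with $f''=\pm\kappa(1+f'^2)^{3/2}$ and $\int|f|\le|G_j\Delta H|$. Since $f(t)=f(0)+f'(0)\,t\pm\kappa\,t^2/2+{\rm o}(|\kappa|)$, we obtain
\[
|f(0)|+|f'(0)|+|\kappa|\le C\,|G_j\Delta H|\,.
\]
The vertexes of $G_j$ are transversal intersections of these arcs. They therefore lie within $C|G_j\Delta H|$ of the vertexes of $H$. This gives $d^j\le C|G_j\Delta H|$, a contradiction.

By the claim and Theorem \ref{thm main}, applied in $B_{R+C}(x)$,
\begin{equation}\label{d local}
\sum_{h\in I(x,R)}d_h^2\le C\,R\,,\qquad\forall x\in\R^2\,,\ R\ge1\,.
\end{equation}

\medskip

\noindent{\it Step five}: We estimate the pressures. Let $x_h$ be the barycenter of $\E(h)$, and define the compactly supported functions
\[
w=\sum_{h\ge1}\Big(\frac\la2-p_h\Big)1_{\E(h)}\,,\qquad Z(x)=\nabla\Phi(x)+\frac\la2\sum_{h\ge1}(x-x_h)\,1_{\E(h)}(x)\,.
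\]
Inside each cell, $\nabla Z=w\,{\rm Id}$. Across an edge from $\E(h)$ to $\E(k)$, $h,k\ge1$, the jumps of $w$ and $Z$ are
\[
p_h-p_k\qquad\mbox{and}\qquad\nu-\frac\la2\,(x_k-x_h)\,.
\]
Both are ${\rm O}(d_h+d_k)$. This is clear from (i) unless $d_h$ and $d_k$ are small. If they are small, and $y$ is the midpoint of the edge, then comparison with regular hexagons gives $y-x_h=\nu/\la+{\rm O}(d_h)$ and $x_k-y=\nu/\la+{\rm O}(d_k)$. Across an edge between $\E(h)$ and $\E(0)$ the jumps are bounded, and $d_h=1$.

Set $\Theta(x)=\sum_{h\in I(x,1)}d_h$. By \eqref{d local}, $\int_{B_R(x)}\Theta^2\le C\,R$ for all $x$ and all $R\ge1$. Let $\zeta$ be a smooth probability density supported in $B_1$, and regard $W=Z*\zeta$ as a complex-valued function. The bounds on the jumps give $|w*\zeta-w|\le C\Theta$ and $|\nabla W-(w*\zeta)\,{\rm Id}|\le C\Theta$. Hence
\[
|\pa_{\bar z}W|+|\pa_zW-w|\le C\,\Theta\qquad\mbox{a.e.}
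\]
Now $\pa_zW$ is the Beurling transform of $\pa_{\bar z}W$. This operator is an isometry of $L^2$, with kernel $-1/(\pi z^2)$. Splitting the plane into $B_{2R}(x)$ and dyadic annuli, we get
\[
\|\pa_zW\|_{L^2(B_R(x))}\le C\sum_{j\ge1}2^{-j}\,\|\Theta\|_{L^2(B_{2^jR}(x))}\le C\sqrt R\,.
\]
Thus $\int_{B_R(x)}w^2\le C\,R$. Replacing $R$ with $R+C$ and recalling \eqref{d local}, we obtain \eqref{iso local}.
\end{proof}

\section{Isoperimetric clusters, part two: pointwise estimates}\label{sec point}

Let $\T$ be the triangular lattice generated by the unit vectors $\om_m=e^{im\pi/3}$, $m\in\mathbb Z/6\mathbb Z$, and let $Q_r=\{z\in\T:|z|\le r\}$. For a function $\phi$ on $\T$ we set
\[
\tau_m\phi=\phi(\cdot+\om_m)\,,\quad\nabla_m=\tau_m-1\,,\quad\Delta=\sum_m\nabla_m\,,\quad\D_m=\nabla_{m-1}+\nabla_{m+1}-\nabla_m\,.
\]
Notice that $\D_m=-\nabla_{m-1}\nabla_{m+1}$ is a second difference.

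There is a function $G$ on $\T$ with $\Delta G=1_{\{0\}}$, whose first and second differences are bounded by $C(1+|z|)^{-1}$ and $C(1+|z|)^{-2}$; see \cite[Section 4.4]{LL}. For large $r$, subtract from $G$ its value at a point of modulus about $r$, and multiply by a smooth cutoff at scale $r$. We obtain a function $G_r$, supported in $Q_r$, which differs from $G$ by a constant on $Q_{r/2}$ and whose differences obey the same bounds. Since $\Delta G_r=1_{\{0\}}+{\rm O}(r^{-2})$, every function $\phi$ satisfies
\begin{equation}\label{green}
|\phi(z)-(G_r*\Delta\phi)(z)|\le\frac C{r^2}\sum_{z+Q_{r+1}}|\phi|\,.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm point}]
By Theorem \ref{thm iso}-(i) we may assume that $\rho$ is large.

\medskip

\noindent{\it Step one}: We index the chambers near $\E(h)$ by $\T$. Let $B$ be a disk of radius $\rho/2$ centered in $\E(h)$. It is covered by the closures of hexagonal chambers, which meet in threes. Identify each of these chambers with a regular hexagon, compatibly along the edges. This makes $B$ a simply connected flat surface, so it has a developing map into the honeycomb. This map sends each chamber contained in $B$ onto one hexagon.

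Since chambers have bounded diameter, the paths that start in the image of $\E(h)$ and cross at most $c\rho$ hexagons lift to $B$. Hence a disk of radius comparable to $\rho$ lifts to $B$. For $n=c\rho$ we obtain a labeling $z\mapsto h(z)$, $z\in Q_{n+1}$, of chambers contained in $B$, with $h(0)=h$. For $z\in Q_n$, the neighbors of $h(z)$ in counterclockwise order are the $h(z+\om_m)$. The labeling is injective, because the developing map inverts it.

Let $L_m(z)$ be the length of the $m$-th edge of $\E(h(z))$, and set
\[
u_m=L_m-\ell_0\,,\qquad s=\sum_mu_m\,,\qquad w(z)=p_{h(z)}-\frac\la2\,,\qquad t=\sum_mL_m\,|\nabla_mw|\,.
\]
These functions are bounded, and $u_{m+3}=\tau_{m+3}u_m$. By \eqref{iso local},
\begin{equation}\label{morrey}
\sum_{Q_r}\big(|u|^2+w^2\big)\le C\,r\,,\qquad1\le r\le n\,.
\end{equation}
By \eqref{GB}, $\sum_mL_m\nabla_mw=0$. Testing this equation with $\chi^2w$, where $\chi$ is a cutoff at scale $n$, we get
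\begin{equation}\label{cacc}
\sum_{Q_{n/2}}t^2\le C\sum_{Q_{n/2}}\sum_mL_m\,|\nabla_mw|^2\le\frac C{n^2}\sum_{Q_n}w^2\le\frac Cn\,.
\end{equation}

\medskip

\noindent{\it Step two}: We derive equations for $u$. The symmetric map $f\mapsto(f_{m-1}+f_{m+1}-f_m)_m$ on $\R^6$ has eigenvalues $1,0,0,-2,-2,-3$, the first one corresponding to constants. Its range is $Y=\{v\in\R^6:\sum v_m\om_m=0\}$. Let $v\in Y$ be the image of $f$. The closed equiangular hexagon with support numbers $1/\la+(\sqrt3/2)f_m$ has signed sides $\ell_0+v_m$, and its oriented area is
\begin{equation}\label{area}
1+\frac1\la\sum_mv_m+\frac{\sqrt3}4\sum_mf_m\,v_m\,.
\end{equation}

The number $t(z)$ is the total absolute curvature of the edges of $\E(h(z))$. Straightening the edges, while keeping their lengths and the angles, moves the boundary curve and its tangent by ${\rm O}(t)$. Hence $u(z)$ lies within $C\,t(z)$ of some $v\in Y$ for which \eqref{area} equals $1+{\rm O}(t(z))$. In particular,
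\begin{equation}\label{approx}
\Big|\sum_mu_m\,\om_m\Big|\le C\,t\,,\qquad|s|\le C\,(t+|u|^2)\,.
\end{equation}
We have $\sum_mu_m\om_m=g_1\om_2+g_2\om_4$, where
\[
g_1=(1-\tau_5)u_2-(1-\tau_3)u_0\,,\qquad g_2=(1-\tau_1)u_4-(1-\tau_3)u_0\,,
\]
so that $|g_1|+|g_2|\le C\,t$. Also $s=(1+\tau_3)u_0+(1+\tau_5)u_2+(1+\tau_1)u_4$. Apply $(1-\tau_5)(1-\tau_1)=-\D_0$ to this identity, and eliminate $u_2$ and $u_4$. Since $\tau_1\tau_3\tau_5=1$, the operator acting on $u_0$ is
\[
(1+\tau_3)(1-\tau_5)(1-\tau_1)+(1-\tau_3)(1+\tau_5)(1-\tau_1)+(1-\tau_3)(1-\tau_5)(1+\tau_1)=-\Delta\,.
\]
We conclude that
\begin{equation}\label{system}
\Delta u_0=\D_0s+(1+\tau_5)(1-\tau_1)\,g_1+(1+\tau_1)(1-\tau_5)\,g_2\,.
\end{equation}
Rotated versions of this identity hold for the other $u_m$.

\medskip

\noindent{\it Step three}: Let $\mu(\rho)$ be the supremum of $|u(0)|$ over all $N$, $\E$ and $h$ as in the statement. We prove that $\mu(\rho)\to0$ as $\rho\to\infty$.

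Otherwise, passing to a pointwise limit and using \eqref{cacc}, we find a bounded $u\not\equiv0$ on the whole of $\T$ with the following properties. It satisfies $u_m\ge-\ell_0$, $\Delta u_m=\D_ms$, and $\sum_{Q_r}|u|^2\le C\,r$ for all $r\ge1$. At every point $u\in Y$, and \eqref{area} equals $1$ for $v=u$.

Write $u_m=s/6+u_m'$. By the list of eigenvalues, \eqref{area} gives
\[
\Big(1+\frac s{6\ell_0}\Big)^2\ge1+c\,|u'|^2\,.
\]
The number in parentheses is non-negative and bounded, so $s\ge c|u'|^2$. Since $s$ is bounded, and by \eqref{approx},
\begin{equation}\label{coercive}
c\,|u|^2\le s\le C\,|u|^2\,.
\end{equation}
Set $\Lambda(r)=\sum_{Q_r}s$, so that $\Lambda(r)\le C\,r$. Letting $r\to\infty$ in \eqref{green}, we obtain $u_m=(\D_mG)*s$, where the series converges absolutely.

Fix $r\ge2$. Let $A_y$ be the affine function that agrees with $G(\cdot-y)$ at $0$, $\om_0$ and $\om_1$, and define
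\[
\phi=\sum_{|y|\le6r}s(y)\,G(\cdot-y)+\sum_{|y|>6r}s(y)\,\big(G(\cdot-y)-A_y\big)\,.
\]
Then $u_m=\D_m\phi$, and the bounds on the differences of $G$ give
\begin{equation}\label{grad phi}
\|\nabla\phi\|_{\ell^2(Q_{3r})}\le C\sqrt{\log r}\;\Lambda(6r)+C\,r^2\sum_{|y|>6r}\frac{s(y)}{|y|^2}\,.
\end{equation}
We may take $f_m=\nabla_m\phi$ in \eqref{area}, which yields
\[
s=-\frac{\sqrt3\,\la}4\sum_mu_m\,\nabla_m\phi\,.
\]
The product $u_m\nabla_m\phi$ changes sign when the lattice edge is reversed. So, summing against a cutoff equal to $1$ on $Q_r$ and supported in $Q_{2r}$, and using \eqref{coercive}, we find
\[
\Lambda(r)\le\frac Cr\sum_{Q_{3r}}|u|\,|\nabla\phi|\le\frac Cr\,\sqrt{\Lambda(3r)}\;\|\nabla\phi\|_{\ell^2(Q_{3r})}\,.
\]
By \eqref{grad phi}, a bound $\Lambda(r)={\rm O}(r^\beta)$ with $0<\beta\le1$ therefore improves to
\[
\Lambda(r)={\rm O}\big(r^{(3\beta/2)-1}\sqrt{\log r}\big)\,.
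\]
Starting from $\beta=1$ we obtain the bound with $\beta=3/5$, and from this that $\Lambda(r)\to0$. Hence $s\equiv0$ and $u\equiv0$, a contradiction.

\medskip

\noindent{\it Step four}: We obtain the rates. Write $\mu=\mu(\rho/2)$, so that $|u|\le\mu$ on $Q_n$. By step three we may assume $\mu\le\ell_0/2$. Then \eqref{cacc} gives $\|\nabla w\|_{\ell^2(Q_{n/2})}\le C\,n^{-1/2}$.

Split $w=w_1+w_2$, where $\Delta w_1=0$ in $Q_{n/3}$ and $w_2=0$ outside $Q_{n/3}$. Testing the equation $\ell_0\Delta w=-\sum_mu_m\nabla_mw$ with $w_2$, and then applying \eqref{green} to $\nabla w_1$, we get
\begin{equation}\label{split}
\|\nabla w_2\|_{\ell^2}\le\frac{C\,\mu}{\sqrt n}\,,\qquad\max_{Q_{n/4}}|\nabla w_1|\le\frac C{n^{3/2}}\,.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\sum_{y\in Q_{n/4}}\frac{|\nabla w(y)|}{1+|y|}\le\frac C{\sqrt n}+C\,\mu\,\sqrt{\frac{\log n}n}\,.
\]
By \eqref{morrey}, the mean of $|u|^{1/2}$ on $Q_r$ is at most $C\,r^{-1/4}$. Summing over dyadic annuli,
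\[
\sum_{y\in Q_{n/4}}\frac{|u(y)|^2}{(1+|y|)^2}\le\mu^{3/2}\sum_{y\in Q_{n/4}}\frac{|u(y)|^{1/2}}{(1+|y|)^2}\le C\,\mu^{3/2}\,.
\]
Now apply \eqref{green}, with $z=0$ and $r=n/5$, to $u_m$ and to $w$. For $u_m$ we use \eqref{system} and move all the differences onto $G_r$. For $w$ we move one difference onto $G_r$. By \eqref{morrey}, \eqref{approx}, $t\le C|\nabla w|$, and the last two estimates,
\begin{equation}\label{iterate}
|u(0)|+|w(0)|\le\frac C{\sqrt\rho}+C\,\Big(\sqrt{\frac{\log\rho}\rho}+\sqrt\mu\Big)\,\mu\,.
\end{equation}
By step three it follows that $\mu(\rho)\le C\rho^{-1/2}+\frac12\mu(\rho/2)$ for all large $\rho$. Since $\sqrt2/2<1$, iteration gives $\mu(\rho)\le C\rho^{-1/2}$. Then \eqref{iterate} gives $|w(0)|\le C\rho^{-1/2}$, and \eqref{split} gives $|\nabla w(0)|\le C/\rho$. The last inequality is the bound on the curvatures.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
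By \eqref{iso local}, at most $C\,R$ defective chambers meet $B_{CR}(x)$. Each of them lies within distance $\rho$ of at most $C\rho^2$ chambers, while $\#I(x,R)\ge c\,R^2$ by Theorem \ref{thm iso}-(ii). So all but a fraction $C\rho^2/R$ of the indexes $h\in I(x,R)$ satisfy the assumption of Theorem \ref{thm point}.

Fix such an $h$, and label the nearby chambers as in step one above. Place a honeycomb so that one of its vertexes, with its three directions, matches a vertex of $\E(h)$. Every boundary point in the first $r$ layers is reached from this vertex along at most $C\,r$ edges, and Theorem \ref{thm point} applies to these edges with $\rho/2$ in place of $\rho$. The angles at the vertexes are exactly those of the honeycomb. Hence the tangent deviates from that of the corresponding honeycomb path by at most $C\,r/\rho$, and the position deviates by at most $C\,r/\sqrt\rho+C\,r^2/\rho\le C\,r/\sqrt\rho$.
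\end{proof}

\end{document}
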